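# Local versus Global Exact Penalization in Convex Multiobjective Optimization and Applications to Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty function for a multiobjective problem is locally exact if each efficient point is recovered with some penalty parameter, and globally exact if one parameter recovers them all. We compare these notions for the nonlinear penalty of order $\gamma\in(0,1]$, applied to convex problems over a polyhedron with a compact feasible set and objectives bounded below by a positive number. Local exactness implies global exactness for all such problems with $C^k$ constraints if and only if $k\gamma>1$, or $k\gamma=1$ and $k$ is odd. No constraint qualification or error bound is assumed. For $C^\infty$ constraints, if some order in $(0,1]$ is exact, then there is a largest one, and it is one of $1,\frac12,\frac14,\frac16,\dots$. As an application, $m$ convex polynomial inequalities of degree at most $D$ in $n$ variables admit, on bounded sets, an error bound with exponent $D^{-\min\{m,n\}}$. This exponent is sharp for even $D$.

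**Key words.** multiobjective optimization, nonlinear Lagrangian function, exact penalization, convex inequality system, Hölder error bound

**AMS subject classifications.** 90C29, 90C25, 90C46

## 1. Introduction and preliminaries

For a single objective problem, exactness of the classical penalty function is equivalent to calmness [4]. When the constraints are degenerate, calmness may fail, but exactness can often be restored by raising the constraint violation to a power $\gamma<1$. See [5] for a general treatment of exact penalties.

Huang and Yang [8] introduced vector-valued nonlinear penalty functions $L_\gamma$ for multiobjective problems. They distinguished *local* exact penalization, where the penalty parameter may depend on the efficient point, from *global* exact penalization, where it may not. They characterized the first by $\gamma$-rank weak stability and the second by $\gamma$-rank uniform weak stability. The equivalence between calmness and exactness was later extended to cone constraints [7], and Ye [16] derived exact penalization from error bounds. These results do not say when the two notions differ. Compactness alone does not settle the matter, because a parameter that works at one efficient point need not work at nearby ones.

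In this paper, we ask when local exact penalization implies global exact penalization. For convex problems satisfying assumption (H) below and for $0<\gamma\le1$, we prove the following.

(i) The implication holds for all problems with $C^k$ constraints if and only if $k\gamma>1$, or $k\gamma=1$ and $k$ is odd. In these cases, exactness at a dense set of efficient points already suffices.

(ii) For $C^\infty$ constraints, the set of exact orders, at one point or on the whole front, is empty or equals $(0,1/N]$, where $N$ is $1$ or an even integer.

Both results come from a decreasing sequence of convex relaxations $Y_1\supseteq Y_2\supseteq\cdots$ of the feasible set. Each is obtained by replacing the degenerate constraints with linear inequalities determined by their derivatives at one point. Exactness at an efficient point turns out to mean that the point remains weakly efficient on the appropriate relaxation.

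The closest earlier results concern error bounds. Li [9] proved that Abadie's constraint qualification is equivalent to metric regularity for differentiable convex inequalities. The case $\gamma=1$ of (i) is a counterpart for fixed objectives, where the feasible set need not have an error bound. Our main work is for $\gamma<1$. Wang and Pang [14] obtained Hölder error bounds for convex quadratic systems in terms of a degree of singularity. Our recursion follows the idea behind that work and behind facial reduction [3, 13], but uses derivatives of all orders and comes with matching curves. For convex polynomials of degree at most $D$ in $n$ variables, the best general exponent that we know of is that of Borwein, Li, and Yao [2],

$$\max\left\{\frac{2}{(2D-1)^n+1},\ \binom{n-1}{\lfloor (n-1)/2\rfloor}^{-1}D^{-n}\right\}.$$

We replace it with $D^{-\min\{m,n\}}$, where $m$ is the number of inequalities.

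Let $C=R^l_+$. Consider the problem

$$\text{(MOP)}\qquad \inf_{x\in X} f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,$$

where $X\subseteq R^n$ and $f=(f_1,\dots,f_l)$. Let $X_0$ be its feasible set. Our basic assumption is the following.

**(H)** $X$ is a polyhedron, all $f_i$ and $g_j$ are finite convex functions on $R^n$, $X_0$ is nonempty and compact, and $\inf_Xf_i>0$ for every $i$.

Positivity is a normalization: as in [8], one can replace $f_i$ with $1+\exp f_i$, which preserves convexity.

A point $z$ is an *infimum point* of $A\subseteq R^l$ if it lies in the closure of $A$ and no $z'\in A$ satisfies $z-z'\in C\setminus\{0\}$. Let $V(0)$ be the set of infimum points of $f(X_0)$. When $f(X_0)$ is compact, these are the efficient points of (MOP). With $u^+=\max\{u,0\}$, the penalty function of [8] has components

$$[L_\gamma(x,d)]_i=\Big[f_i(x)^\gamma+\sum_{j=1}^m\big(d_jg_j^+(x)\big)^\gamma\Big]^{1/\gamma},\qquad x\in X,\ d\in R^m_+.$$

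Let $q_\gamma(d)$ be the set of infimum points of $L_\gamma(X,d)$.

We call $L_\gamma$ *exact at* $z\in V(0)$ if $z\in q_\gamma(d)$ for some $d$. It is *locally exact* if it is exact at every $z\in V(0)$, and *globally exact* if $V(0)\subseteq q_\gamma(d)$ for some $d$. Thus "local" refers to a point of the front, and the penalty is always minimized over all of $X$.

Write

$$\psi(x)=\max_{1\le j\le m}g_j^+(x),\qquad \Delta(x,z)=\min_{1\le i\le l}\,(z_i-f_i(x)).$$

The following lemma is the form of [8, Theorems 3.3 and 3.5] that we need.

**LEMMA 1.1.** *Let $f$ be continuous, $X_0$ nonempty and compact, and $\inf_Xf_i>0$ for all $i$. Let $\gamma>0$ and $Z\subseteq V(0)$. Then $Z\subseteq q_\gamma(d)$ for some $d$ if and only if there is $c>0$ such that*

$$\Delta(x,z)\le c\,\psi(x)^\gamma\qquad\forall x\in X,\ z\in Z. \tag{1}$$

*Proof.* Only pairs with $\Delta(x,z)\ge0$ matter for either assertion. For these pairs, all $f_i(x)$ and $z_i$ lie in a fixed compact subinterval of $(0,\infty)$. Hence $\Delta_\gamma=\min_i(z_i^\gamma-f_i(x)^\gamma)$ lies between two fixed positive multiples of $\Delta(x,z)$.

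If $z\in q_\gamma(d)$, then $\Delta_\gamma\le\sum_j(d_jg_j^+(x))^\gamma$, which gives (1). Conversely, if (1) holds and all $d_j$ are large, then $\Delta_\gamma<\sum_j(d_jg_j^+(x))^\gamma$ for every infeasible $x$. Some component of $L_\gamma(x,d)$ then exceeds that of $z$. Since $L_\gamma=f$ on $X_0$, we obtain $z\in q_\gamma(d)$. □

Since $\Delta$ is bounded above on $X\times V(0)$, exactness of one order implies exactness of every smaller order.

Let $\mathcal N=\{1,2,4,6,\dots\}$. For $\gamma\in(0,1]$, let $N_\gamma$ be the largest element of $\mathcal N$ not exceeding $1/\gamma$. For a positive integer $k$, we call $(k,\gamma)$ *admissible* if $k\gamma>1$, or if $k\gamma=1$ and $k$ is odd. Norms are Euclidean, ri denotes relative interior, and $c$ denotes a positive constant that may change from line to line.

The paper is organized as follows. Section 2 constructs the relaxations and derives error bounds. Section 3 applies them to exact penalization. Section 4 shows that admissibility and convexity cannot be dropped.

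## 2. Relaxations and error bounds

We begin with one function. For smooth convex functions of finite type, the subspaces below and the estimate (2) can be obtained from the normal form of Schulz [12]. Here the function may be flat in some directions, and only finite smoothness is assumed.

**LEMMA 2.1.** *Let $\varphi:R^n\to[0,\infty)$ be convex and of class $C^k$, with $\varphi(0)=0$. For integers $0\le M\le k$, put*

$$E_M=\{v:\varphi(sv)=o(|s|^M)\text{ as }s\to0\}.$$

(i) *The $E_M$ are decreasing subspaces, $E_0=E_1=R^n$, and $E_M=E_{M-1}$ for odd $M$. If $M<k$ and $v\in E_M$, then $\varphi(sv)=O(|s|^{M+1})$.*

(ii) *If $1\le M<k$ and $B$ is a ball centered at $0$, then there is $c$ such that*

$$\operatorname{dist}(y,E_M)\le c\,\varphi(y)^{1/M}\qquad\forall y\in B. \tag{2}$$

*Proof.* (i) The set $E_M$ is closed under scalar multiplication. It is closed under addition because $2\varphi(s(v+w))\le\varphi(2sv)+\varphi(2sw)$. By Taylor's formula, $v\in E_M$ if and only if the first $M$ derivatives of $s\mapsto\varphi(sv)$ vanish at $0$. The first nonvanishing derivative of this nonnegative function cannot have odd order. The assertions follow.

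(ii) We use induction on $M$. The case $M=1$ is trivial. An odd $M\ge3$ reduces to $M-1$, since $\varphi$ is bounded on $B$.

Let $M$ be even, and fix $v\in E_{M-1}$. Since $\nabla\varphi$ is of class $C^M$ and vanishes at $0$, there are vectors $p_i=p_i(v)$ with

$$\nabla\varphi(rv)=\sum_{i=1}^{M-1}r^ip_i+O(|r|^M).$$

Also $\langle\nabla\varphi(rv),rv\rangle=O(|r|^M)$, because $v\in E_{M-1}$. The inequality $\varphi(y)\ge\varphi(rv)+\langle\nabla\varphi(rv),y-rv\rangle$ therefore gives

$$\sum_{i=1}^{M-1}r^i\langle p_i,y\rangle\le\varphi(y)+c|r|^M \tag{3}$$

for $y\in B$ and $r$ in any fixed bounded interval.

We first estimate the terms with $1\le i\le M-2$. Put $h=\lfloor M/(M-i)\rfloor$, so that $1\le h<M$. Given $w\in E_h$, take $y=\pm r^{M/(h+1)}w$ in (3) and let $r\downarrow0$. By (i), $\varphi(y)=O(r^M)$. Hence

$$\sum_{b=1}^{M-1}r^b\langle p_b,w\rangle=O\big(r^{M-M/(h+1)}\big).$$

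Since $M-M/(h+1)>i$, the coefficient $\langle p_i,w\rangle$ vanishes. Thus $p_i\perp E_h$, and the induction hypothesis yields

$$|\langle p_i,y\rangle|\le c\,\varphi(y)^{1/h}\le c\,\varphi(y)^{(M-i)/M}\qquad\forall y\in B. \tag{4}$$

Now take $r=\pm t^{1/M}$ in (3), where $\varphi(y)<t\le\varphi(y)+1$. By (4), the terms with $i\le M-2$ are at most $ct$ in absolute value. Since $M-1$ is odd, we get $|\langle p_{M-1},y\rangle|\le ct^{1/M}$. Letting $t\downarrow\varphi(y)$ gives

$$|\langle p_{M-1}(v),y\rangle|\le c\,\varphi(y)^{1/M}\qquad\forall y\in B. \tag{5}$$

Let $P$ be the subspace of all $p$ for which $|\langle p,y\rangle|\le c_p\varphi(y)^{1/M}$ on $B$, with some constant $c_p$. It contains $E_{M-1}^\perp$ by induction. By (5), it also contains $p_{M-1}(v)$ for every $v\in E_{M-1}$.

If $v\in P^\perp$, then $v\in E_{M-1}$ and $\langle p_{M-1}(v),v\rangle=0$. This number is the coefficient of $r^{M-1}$ in the expansion of $\frac{d}{dr}\varphi(rv)$, so $v\in E_M$. Therefore $\operatorname{dist}(y,E_M)\le\operatorname{dist}(y,P^\perp)$. Using an orthonormal basis of $P$, we obtain (2). □

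In the rest of this section, $X$ is a polyhedron, $g_1,\dots,g_m$ are convex and of class $C^k$ on $R^n$, and $X_0$ is nonempty but possibly unbounded. Write

$$X=\{x:g_j(x)\le0,\ m<j\le\bar m\}$$

with affine $g_j$, and put

$$J=\{j\in\{1,\dots,\bar m\}:g_j=0\text{ on }X_0\}.$$

The notation $j\notin J$ refers to the remaining indices up to $\bar m$.

Fix $x^0\in\operatorname{ri}X_0$. A convex function that attains its maximum over $X_0$ at $x^0$ is constant on $X_0$. Hence $g_j(x^0)<0$ for $j\notin J$. For $j\in J$, define

$$a_j=\nabla g_j(x^0),\qquad\varphi_j(x)=g_j(x)-\langle a_j,x-x^0\rangle\ge0.$$

Let $E_{j,M}$ be the subspaces of Lemma 2.1 for the function $\varphi_j(x^0+\cdot)$. These data do not depend on the base point.

**LEMMA 2.2.** *Let $j\in J$, $x\in X_0$, and $0\le M\le k$. Then $\langle a_j,x-x^0\rangle=0$, $\varphi_j(x)=0$, $\nabla g_j(x)=a_j$, and*

$$x-x^0\in E_{j,M}=\{v:\varphi_j(x+sv)=o(|s|^M)\}.$$

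*Proof.* We have $g_j(x^0+s(x-x^0))=0$ for all small $|s|$. This gives $\langle a_j,x-x^0\rangle=0$, $\varphi_j(x)=0$, and $x-x^0\in E_{j,M}$. Since $x$ minimizes $\varphi_j$, we also have $\nabla g_j(x)=a_j$.

Denote the set on the right by $E(x)$. Any $x'\in\operatorname{ri}X_0$ can be written as $\theta x+(1-\theta)x''$ with $x''\in X_0$ and $0<\theta<1$. Then $\varphi_j(x'+sv)\le\theta\varphi_j(x+sv/\theta)$, so $E(x)\subseteq E(x')$. In particular, $E(x')=E_{j,M}$ throughout $\operatorname{ri}X_0$. Conversely, if $v\in E_{j,M}$, the first $M$ derivatives of $\varphi_j$ in direction $v$ vanish on $\operatorname{ri}X_0$. By continuity, they vanish at $x$. □

**DEFINITION 2.3.** *Let $K_1=\{v:\langle a_j,v\rangle\le0\ \forall j\in J\}$. For $2\le N\le k$, define recursively*

$$K_N=K_1\cap\bigcap_{j\in J:\ \nu_j<N}E_{j,\lfloor N/\nu_j\rfloor}, \tag{6}$$

*where $\nu_j$ is the least $M\ge1$ with $a_j\perp K_M$, and $\nu_j=\infty$ if there is none. For $1\le N\le k$, put*

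$$Y_N=\{x\in x^0+K_N:g_j(x)\le0\ \ \forall j\notin J\}.$$

The indices with $\nu_j<N$, and their values $\nu_j$, are determined by $K_1,\dots,K_{N-1}$, so the recursion is well defined. Since $E_{j,0}=E_{j,1}=R^n$, the intersection in (6) may be extended to all $j\in J$, with $\lfloor N/\infty\rfloor=0$.

The $K_N$ are decreasing polyhedral cones. By Lemma 2.2, each contains the linear span of $X_0-x^0$. Thus $Y_N$ is closed and convex, and $X_0\subseteq Y_N\subseteq X$.

Call $N\ge2$ a *jump* if $K_N\ne K_{N-1}$. Also put

$$Y_N'=\{x\in x^0+\operatorname{ri}K_N:g_j(x)<0\ \ \forall j\notin J\}.$$

This set is dense in $Y_N$: move a point of $Y_N$ slightly toward $x^0$, and then slightly into $x^0+\operatorname{ri}K_N$.

**THEOREM 2.4.** *Let $1\le N\le k$.*

(i) *There are at most $n$ jumps. Each has the form $M\nu_j$, where $j\in J$, $j\le m$, and $E_{j,M}\neq E_{j,M-1}$. In particular, each jump is even.*

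(ii) *If $N=1$ or $N<k$, then for every bounded $B\subseteq X$ there is $c$ such that*

$$\operatorname{dist}(x,Y_N)\le c\,\psi(x)^{1/N}\qquad\forall x\in B. \tag{7}$$

(iii) *For $x^*\in X_0$ and $\bar x\in Y_N'$, there are points $x(s)\in X$ such that, as $s\downarrow0$,*

$$x(s)=x^*+s(\bar x-x^*)+o(s) \tag{8}$$

*and $\psi(x(s))=o(s^N)$. If $N<k$, they can be chosen with $\psi(x(s))=O(s^{N+1})$.*

*Proof.* (i) The cone $K_N$ is the intersection of $K_{N-1}$ with a subspace, so each jump lowers the dimension. At a jump $N$, one of the subspaces in (6) changes. This requires $N=M\nu_j$ and $E_{j,M}\ne E_{j,M-1}$. Then $M$ is even by Lemma 2.1, and $j\le m$ because $\varphi_j=0$ for affine $g_j$.

(ii) We first prove by induction on $N$ that

$$\operatorname{dist}(x-x^0,K_N)\le c\,\psi(x)^{1/N}\qquad\forall x\in B. \tag{9}$$

Put $y=x-x^0$ and $t=\psi(x)$, and note that $t$ is bounded on $B$. For every $j\in J$, we have $\langle a_j,y\rangle\le g_j(x)\le t$.

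If $\nu_j<N$, then $a_j\perp K_{\nu_j}$, and the induction hypothesis gives $|\langle a_j,y\rangle|\le ct^{1/\nu_j}$. Hence $\varphi_j(x)\le ct^{1/\nu_j}$. Lemma 2.1, with $M=\lfloor N/\nu_j\rfloor<k$, yields

$$\operatorname{dist}(y,E_{j,M})\le ct^{1/(M\nu_j)}\le ct^{1/N}.$$

Thus $y$ violates a fixed linear system $Av\le0$ defining $K_N$ by at most $ct^{1/N}$. Hoffman's bound [6], $\operatorname{dist}(y,\{v:Av\le0\})\le c_A\|(Ay)^+\|$, proves (9). The same argument covers the initial case $N=1$.

The remaining constraints are handled by the usual Slater argument [10]. Let $x'$ be the projection of $x$ onto $x^0+K_N$. For $j\notin J$, we have $g_j(x')\le\eta:=ct^{1/N}$ and $g_j(x^0)\le-\sigma$, with a fixed $\sigma>0$. The point $(\sigma x'+\eta x^0)/(\sigma+\eta)$ belongs to $Y_N$ and lies within $ct^{1/N}$ of $x$.

(iii) Put $w_N=\bar x-x^*$. Since $\pm(x^*-x^0)\in K_N$, we have $w_N\in\operatorname{ri}K_N$. Choose $w_M\in\operatorname{ri}K_M$ for $1\le M<N$. For $j\in J$ and $1\le M\le N$,

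$$\langle a_j,w_M\rangle\le0,\qquad\text{with strict inequality if }M<\nu_j. \tag{10}$$

For $\varepsilon,t\in(0,1]$, let

$$s=\varepsilon t^{1/(N+1)},\qquad y=\varepsilon\sum_{M=1}^Nt^{1/(M+1)}w_M,\qquad x(s)=x^*+y.$$

We shall fix a small $\varepsilon$ and let $t\downarrow0$, so that (8) holds. For $j\notin J$, convexity gives $g_j(x(s))\le sg_j(\bar x)+o(s)<0$. For $j\in J$, Lemma 2.2 and convexity give

$$g_j(x(s))\le\langle a_j,y\rangle+\frac1N\sum_{M=1}^N\varphi_j\big(x^*+N\varepsilon t^{1/(M+1)}w_M\big). \tag{11}$$

In particular, the affine constraints hold, and $x(s)\in X$. We distinguish three cases.

If $\nu_j>N$, then $g_j(x(s))=s\langle a_j,w_N\rangle+o(s)<0$ by (10).

If $2\le\nu_j\le N$, put $b_M=\max\{2,\lfloor M/\nu_j\rfloor+1\}$. Then $w_M\in E_{j,b_M-1}$, $b_M\le N\le k$, and $b_M\nu_j\ge M+1$. By Lemmas 2.1(i) and 2.2, the $M$th summand in (11) is at most

$$c\,\varepsilon^{b_M}t^{b_M/(M+1)}\le c\,\varepsilon^2t^{1/\nu_j},$$

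where $c$ is independent of $\varepsilon$ and $t$. Keeping only the term $M=\nu_j-1$ in $\langle a_j,y\rangle$, we obtain

$$g_j(x(s))\le\varepsilon t^{1/\nu_j}\big(\langle a_j,w_{\nu_j-1}\rangle+c\varepsilon\big).$$

By (10), we can fix $\varepsilon$ so that this is negative for all such $j$.

If $\nu_j=1$, then $w_M\in E_{j,M}$. Each summand in (11) with $M<k$ is $O(t)=O(s^{N+1})$. A summand with $M=N=k$, if present, is $o(s^N)$. The proof is complete. □

**COROLLARY 2.5.** *Let $(k,\gamma)$ be admissible and $N=N_\gamma$. Then (7) holds, and the points in (8) can be chosen with $\psi(x(s))^\gamma=o(s)$.*

*Proof.* Admissibility gives $N=1$ or $N<k$, so (7) holds. Let $N'=\lfloor1/\gamma\rfloor$. Since all jumps are even, $K_{N'}=K_N$. Apply Theorem 2.4(iii) with $N'$. If $k\gamma>1$, then $N'<k$ and $(N'+1)\gamma>1$. If $k\gamma=1$, then $N'=k$ and $\psi(x(s))=o(s^{1/\gamma})$. □

We say that the system has an *error bound with exponent* $\gamma$ if, on each bounded subset of $X$, $\operatorname{dist}(x,X_0)\le c\,\psi(x)^\gamma$ for some $c$.

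**COROLLARY 2.6.** *Let $(k,\gamma)$ be admissible and $N=N_\gamma$. The system has an error bound with exponent $\gamma$ if and only if $Y_N=X_0$. In that case, it has one with exponent $1/N$.*

*Proof.* If $Y_N=X_0$, use (7). Otherwise, choose $\bar x\in Y_N'\setminus X_0$, and let $x^*$ be its projection onto $X_0$. The points of Corollary 2.5 satisfy $\operatorname{dist}(x(s),X_0)=s\|\bar x-x^*\|+o(s)$, whereas $\psi(x(s))^\gamma=o(s)$. □

**THEOREM 2.7.** *Let $X$ be a polyhedron, let $g_1,\dots,g_m$ be convex polynomials of degree at most $D\ge1$, and let $X_0\ne\emptyset$. Then the system has an error bound with exponent $D^{-\min\{m,n\}}$.*

*Proof.* The cones $K_N$ are now defined for all $N$, and $E_{j,M}=E_{j,D}$ for $M\ge D$. Hence every jump is $M\nu_j$ with $2\le M\le D$ and $j\le m$. Moreover, every finite $\nu_j$ is either $1$ or a jump.

Starting from any jump $N_0$, we thus obtain a chain $N_0>N_1>\dots>N_r=1$ with $N_{i-1}\le DN_i$ and $N_i=\nu_{j_i}$, $j_i\le m$, for $1\le i\le r$. The indices $j_i$ are distinct, so $r\le m$. The numbers $N_0,\dots,N_{r-1}$ are distinct jumps, so $r\le n$. Consequently, no jump exceeds $N=D^{\min\{m,n\}}$.

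If $\nu_j<\infty$, then $a_j\perp K_N$ and $K_N\subseteq E_{j,D}$, so $g_j=0$ on $x^0+K_N$. Take $w\in\operatorname{ri}K_N$. If $\nu_j=\infty$, then $\langle a_j,w\rangle<0$, so $g_j(x^0+sw)<0$ for small $s>0$. It follows that $x^0+sw\in X_0$ for small $s>0$. By the definition of $J$, no $\nu_j$ can then be infinite. Therefore $Y_N=X_0$, and (7) completes the proof. □

*Remark 2.1.* For even $D$, the familiar chain example (cf. [2]) shows that the exponent is sharp. Let $X=R^n$, $r=\min\{m,n\}$, $g_1=x_1^D$, and $g_j=x_j^D-x_{j-1}$ for $2\le j\le r$, with any remaining constraints identically zero. A point with $x_j=s^{D^{r-j}}$ for $j\le r$ has violation $s^{D^r}$ and distance at least $s$ from $X_0$.

## 3. Exact penalization

The estimate (7) holds whether or not $X_0$ has an error bound. It supplies the uniform penalty parameter in our main result.

**THEOREM 3.1.** *Assume* (H). *Let the $g_j$ be of class $C^k$, let $(k,\gamma)$ be admissible, and put $N=N_\gamma$. There is $d^*\in R^m_+$ such that, for every $z\in V(0)$, the following statements are equivalent:*

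(i) *$L_\gamma$ is exact at $z$;*

(ii) *$z$ is a weakly efficient point of $f$ on $Y_N$, that is, $\Delta(x,z)\le0$ for all $x\in Y_N$;*

(iii) *$z\in q_{1/N}(d^*)$.*

*Proof.* Write $z=f(x^*)$ with $x^*\in X_0$, and suppose that (ii) fails. By density, there is $\bar x\in Y_N'$ with $\Delta(\bar x,z)>0$. Take $x(s)$ from Corollary 2.5. The function $\Delta(\cdot,z)$ is concave and locally Lipschitz, and it vanishes at $x^*$. Therefore

$$\Delta(x(s),z)\ge s\,\Delta(\bar x,z)+o(s). \tag{12}$$

Since $\psi(x(s))^\gamma=o(s)$, Lemma 1.1 shows that (i) fails. Thus (i) implies (ii).

Let $Z$ be the set of all $z\in V(0)$ satisfying (ii). The set $B=\{x\in X:\psi(x)\le1\}$ is bounded, because a closed proper convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [11, Corollary 8.7.1]. For $x\in B$, let $x'$ be its projection onto $Y_N$. These projections form a bounded set, and $f$ is Lipschitz on bounded sets. By (7),

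$$\Delta(x,z)\le\Delta(x',z)+c\|x-x'\|\le c\,\psi(x)^{1/N}\qquad\forall x\in B,\ z\in Z,$$

with $c$ independent of $z$. The estimate extends to $x\in X\setminus B$, since there $\psi>1$ and $\Delta$ is uniformly bounded above. Lemma 1.1 now gives one $d^*$ with $Z\subseteq q_{1/N}(d^*)$. Thus (ii) implies (iii).

Finally, (iii) implies (i) because $\gamma\le1/N$. □

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, suppose that $L_\gamma$ is exact at every point of a dense subset of $V(0)$. Then $L_{1/N}$ and $L_\gamma$ are globally exact.*

*Proof.* Condition (ii) defines a relatively closed subset of $V(0)$. □

In the terminology of [8], $\gamma$-rank weak stability implies $(1/N_\gamma)$-rank uniform weak stability under these assumptions. For instance, with $C^4$ constraints, local exactness of any order above $1/4$ gives global exactness of order $1/2$.

Exactness can also be tested by a multiplier rule. Let $K_N^\circ$ be the polar cone of $K_N$.

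**COROLLARY 3.3.** *Under the assumptions of Theorem 3.1, let $x^*\in X_0$ and $f(x^*)\in V(0)$. Then $L_\gamma$ is exact at $f(x^*)$ if and only if there are $\lambda\in C\setminus\{0\}$ and $\mu_j\ge0$ $(j\notin J)$ such that $\mu_jg_j(x^*)=0$ and*

$$0\in\sum_{i=1}^l\lambda_i\partial f_i(x^*)+\sum_{j\notin J}\mu_j\nabla g_j(x^*)+K_N^\circ. \tag{13}$$

*Proof.* Condition (ii) says that $x^*$ minimizes $\max_i(f_i(x)-f_i(x^*))$ over $x^*+K_N=x^0+K_N$, subject to $g_j(x)\le0$ for $j\notin J$. This convex program has the Slater point $x^0$. Its Kuhn–Tucker conditions are therefore necessary and sufficient [11, section 28], and they read (13). □

*Remark 3.1.* For $N=1$, (13) is the ordinary Kuhn–Tucker condition. Yang and Meng [15] earlier derived that condition from exact lower-order penalties by Taylor expansion. For polynomial constraints and large $N$, the cone $K_N$ consists of the directions along which all $g_j$, $j\in J$, are constant. Then (13) is a condition of the type studied in [1]. The intermediate cones describe the intermediate penalty orders.

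We next determine all exact orders for $C^\infty$ constraints. For $z\in V(0)$, let $N(z)$ be the least $N\geq 1$ such that $z$ is weakly efficient on $Y_N$. Put $N(z)=\infty$ if there is none, and let $1/\infty=0$.

**THEOREM 3.4.** *Assume* (H), *and let the $g_j$ be of class $C^\infty$.*

(i) *The function $N(\cdot)$ takes at most $n+1$ finite values, all in $\mathcal N$.*

(ii) *For $\gamma\in(0,1]$, $L_\gamma$ is exact at $z$ if and only if $\gamma\le1/N(z)$. It is globally exact if and only if $\gamma\le1/\max_{z\in V(0)}N(z)$.*

(iii) *If $2\le N(z)<\infty$, there are $c_1,c_2>0$ such that, for all small $t>0$,*

$$c_1t^{1/N(z)}\le\max\{\Delta(x,z):x\in X,\ \psi(x)\le t\}\le c_2t^{1/N(z)}.$$

*Proof.* A finite value of $N(z)$ is either $1$ or a jump, so (i) follows from Theorem 2.4(i). Consequently, $\gamma\le1/N(z)$ is equivalent to $N_\gamma\ge N(z)$, and (ii) follows from Theorem 3.1.

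The upper bound in (iii) follows from (ii) and Lemma 1.1. For the lower bound, choose $\bar x\in Y'_{N(z)-1}$ with $\Delta(\bar x,z)>0$. Theorem 2.4(iii) gives points satisfying (12) and $\psi(x(s))\le cs^{N(z)}$. Take $s=(t/c)^{1/N(z)}$. □

*Example 3.1.* The best order may vary along the front. Let $X=[0,1]\times[-1,1]^2$, $g_1=x_2^2+x_3^4$, and

$$f_1=2-x_1,\qquad f_2=1+(x_1+x_2)^2+\big((x_1+x_3-\tfrac12)^+\big)^2.$$

Then $Y_1=X$, $Y_2=Y_3=\{x\in X:x_2=0\}$, and $Y_4=X_0$. At $z=f(\tau,0,0)$, we have $N(z)=1$ for $\tau\in\{0,1\}$, $N(z)=2$ for $0<\tau\le\frac12$, and $N(z)=4$ for $\frac12<\tau<1$.

## 4. Sharpness of the assumptions

In this section, we show that the smoothness condition is exact, including its dependence on parity.

**THEOREM 4.1.** *Let $k$ be a positive integer and $\gamma\in(0,1]$. Local exactness of $L_\gamma$ implies global exactness of $L_\gamma$ for all problems satisfying* (H) *with $C^k$ constraints if and only if $(k,\gamma)$ is admissible. For every other pair, there is a counterexample with two objectives and one constraint.*

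*Proof.* Sufficiency is Corollary 3.2. Example 4.1 treats $k\gamma<1$, and Example 4.2 treats $k\gamma=1$ with $k$ even. □

In the examples, exactness is checked by Lemma 1.1.

*Example 4.1.* Let $k\gamma<1$, $X=[0,1]\times[-1,1]$, and $f(x)=(2-x_1,2+x_2)$. Put

$$T=\{0\}\cup\{2^{-i}:i\ge1\},\qquad h_\tau(x)=2\tau x_1-\tau^2-x_2,\qquad g_1(x)=\sum_{\tau\in T}\varepsilon_\tau\big(h_\tau^+(x)\big)^{1/\gamma},$$

where $\varepsilon_0=1$ and $\varepsilon_\tau=\exp(-1/\tau)$ for $\tau>0$. Since $1/\gamma>k$, the series and its derivatives up to order $k$ converge locally uniformly. Hence $g_1$ is convex and of class $C^k$.

At any efficient solution $x^*$, some $h_\tau$ vanishes, because $T$ is compact and otherwise $x_2^*$ could be decreased. If $\delta=\Delta(x,f(x^*))>0$, then $x_1\ge x_1^*+\delta$ and $x_2\le x_2^*-\delta$. Thus $h_\tau(x)\ge\delta$, and $\delta\le\varepsilon_\tau^{-\gamma}\psi(x)^\gamma$. So $L_\gamma$ is locally exact.

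For $\tau\in T\setminus\{0\}$, the point $x^\tau=(\tau,\tau^2)$ minimizes $2\tau f_1+f_2$ on $X_0$ and is therefore efficient. Let $x=x^\tau+(\tau^2/8)(1,-1)$. For $\sigma\in T\setminus\{\tau\}$,

$$h_\sigma(x)=-(\tau-\sigma)^2+(2\sigma+1)\tau^2/8\le0.$$

Hence $\psi(x)\le\exp(-1/\tau)$, whereas $\Delta(x,f(x^\tau))=\tau^2/8$. Letting $\tau\to0$ shows that no positive order is globally exact.

*Example 4.2.* Let $k$ be even and $\gamma=1/k$. For $y\in R^2\setminus\{0\}$ and a constant $A\ge1$, put

$$\theta=\theta(y)=\big(A+\log(1+\|y\|^{-2})\big)^{-1/4},\qquad\varphi(y)=(y_1-\theta y_2)^2+\theta^4\|y\|^2,$$

and let $\theta(0)=\varphi(0)=0$. The derivatives of $\log(1+\|y\|^{-2})$ of order $i\ge1$ are bounded by a constant times $\|y\|^{-i}$. Hence

$$\|\nabla^i\theta(y)\|\le c_i\theta^5\|y\|^{-i}\qquad(i\ge1,\ y\ne0), \tag{14}$$

with $c_i$ independent of $A$.

The difference $\varphi^{k/2}-y_1^k$ is $\theta$ times a polynomial in $(\theta,y)$ that is homogeneous of degree $k$ in $y$. By (14), its derivatives of order $i\le k$ are $O(\theta\|y\|^{k-i})$, and so tend to zero at the origin. Thus $\varphi^{k/2}$ is of class $C^k$. The same argument shows that $\varphi$ is of class $C^2$.

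By (14) again, $\nabla^2\varphi$ differs by $O(\theta^5)$ from the Hessian computed with $\theta$ held fixed. The latter is at least $2\theta^4I$. Since $\theta\le A^{-1/4}$, we can fix $A$ so large that $\varphi$, and hence $\varphi^{k/2}$, is convex.

Let $x=(w,y)\in X=[0,1]\times[-1,1]^2$, $g_1(x)=\varphi(y)^{k/2}$, and

$$f_1(x)=2-w,\qquad f_2(x)=1+\max_{0\le\sigma\le1}\big\{2\sigma w-\sigma^2-\sigma y_1+\sigma^3\|y\|\big\}.$$

Then (H) holds, $\psi^\gamma=\sqrt\varphi$, and $V(0)$ consists of the points $z^\tau=(2-\tau,1+\tau^2)$, $0\le\tau\le1$.

If $\Delta(x,z^\tau)>0$, then $w>\tau$, and the choice $\sigma=\tau$ gives $\Delta(x,z^\tau)\le\tau(y_1-\tau^2\|y\|)$. This is impossible for $\tau=0$. For $\tau>0$, the inequality $\theta-\tau^2\le\theta^2/(4\tau^2)$ gives

$$y_1-\tau^2\|y\|\le|y_1-\theta y_2|+(\theta-\tau^2)\|y\|\le\Big(1+\frac1{4\tau^2}\Big)\sqrt{\varphi(y)}.$$

Hence $L_\gamma$ is locally exact.

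Now let $\tau\downarrow0$. Choose the radius $\rho=\|y\|$ so that $\theta=4\tau^2$, and the direction of $y$ so that $y_1=\theta y_2>0$. Then

$$\rho=o(\tau^3),\qquad y_1\ge2\tau^2\rho,\qquad\sqrt{\varphi(y)}=16\tau^4\rho.$$

Put $\delta=\tau^3\rho/2$ and $w=\tau+\delta$. The function $\sigma\mapsto-\sigma y_1+\sigma^3\rho$ is $4\rho$-Lipschitz on $[0,1]$ and is at most $-2\delta$ at $\sigma=\tau$. Therefore

$$\begin{aligned}f_2(x)-1&\le w^2-2\delta+4\rho\delta+\max_\sigma\{4\rho|w-\sigma|-(w-\sigma)^2\}\\&\le w^2-2\delta+4\rho\delta+4\rho^2=\tau^2-2\delta+o(\delta).\end{aligned}$$

For small $\tau$, we obtain $\Delta(x,z^\tau)=\delta=\psi(x)^\gamma/(32\tau)$. Hence $L_\gamma$ is not globally exact.

Without convexity, even polynomial constraints do not suffice.

*Example 4.3.* Take $X$ and $f$ as in Example 4.1. For a positive integer $r$, let $g_1=x_1^r(x_1^2-x_2)$ and $g_2=-x_2$. The efficient points are $z^\tau=f(\tau,\tau^2)$, $0\le\tau\le1$. If $\delta=\Delta(x,z^\tau)>0$, then $g_1(x)\ge\tau^r\delta$ for $\tau>0$, and $g_2(x)\ge\delta$ for $\tau=0$. Thus $L_\gamma$ is locally exact for every $\gamma\le1$.

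At $x=(\tau+\tau^2,0)$ with small $\tau>0$, however, $\Delta(x,z^\tau)=\tau^2$ and $\psi(x)=(\tau+\tau^2)^{r+2}$. So $L_\gamma$ is not globally exact when $\gamma>2/(r+2)$.

*Remark 4.1.* Example 3.1 of [8] is intended to separate the two notions for $\gamma=1$. In that example, however, exactness already fails at the efficient point $(1,1)$, where a violation $u$ improves both objectives by $1-\exp(-\sqrt u)$. Example 4.3 provides the intended separation.

## 5. Conclusions

For convex multiobjective problems satisfying (H), we determined all pairs $(k,\gamma)$, $0<\gamma\le1$, for which $C^k$ constraints make local and global exact penalization of order $\gamma$ equivalent. For these pairs, exactness at an efficient point amounts to weak efficiency on one explicit relaxation of the feasible set. For $C^\infty$ constraints, the same relaxations show that a best penalty order or error bound exponent in $(0,1]$ can only be $1$ or the reciprocal of an even integer. For convex polynomial systems, they give the error bound exponent $D^{-\min\{m,n\}}$ on bounded sets, which is sharp for even $D$.
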